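# Deep Clustering with Noisy Pairwise Annotations: An Elementary Identifiability Proof

Claude

*Autonomous unpublished manuscript*

## Abstract

*Deep constrained clustering* (DCC) trains a network to output cluster memberships from binary judgments on pairs of samples. Nguyen, Ibrahim and Fu (2023) showed that a maximum-volume criterion identifies the memberships and generalizes, even when the annotator confuses the clusters in an unknown way. Their proof relies on Rademacher complexity, two chaining arguments and a quoted determinant inequality. This work gives a short proof from textbook facts and the covering bound that defines the network's complexity. The main step is a generalization bound for exact fits, obtained from a single cover and a comparison of two independent samples. The proof needs no bound on the logistic loss, and it removes a $\log N$ factor from the guarantee.

## 1. Introduction

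It is often easier to say whether two samples belong together than to name their classes. Constrained clustering uses such judgments as weak supervision (Wagstaff & Cardie, 2000), and DCC combines them with a neural network. Since annotators make systematic mistakes, one needs to know whether their answers still determine the true memberships.

Nguyen, Ibrahim and Fu (2023), henceforth NIF, addressed this question with the `VolMaxDCC` criterion. Their main result, Theorem 4.1, concerns the limit of many annotations. It states that the criterion recovers the memberships of the $N$ seen samples up to relabeling, and it bounds the error on unseen samples.

Their proof, the only one we know of, uses tools designed for uniform approximation of a loss. The theorem needs much less. There are only finitely many possible annotations, and the limiting solution fits the seen samples exactly.

**Contributions.** We reprove the theorem in three steps.

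1. The loss depends on the annotations only through $2N^2$ frequencies. The law of large numbers therefore replaces the whole of NIF's Appendix A.
2. One test vector and the known Hadamard argument of Fu et al. (2015; 2018) identify the memberships. We prove this step in full.
3. A cover at one scale and a one-line tail bound give generalization. This replaces the Rademacher theorem and the chaining in NIF's Appendix C, and it yields a sharper bound.

**Notation.** $\Delta$ is the probability simplex in $\mathbb R^K$, where $K\ge2$. Squared distances in $\Delta$ are at most 2. The Euclidean norm is $\|\cdot\|$, the all-one vector is $\mathbf 1$, and $\operatorname{cone}(\mathbf M)$ is the conic hull of the columns of $\mathbf M$. We write $f(\mathbf Z)$ for $f$ applied to each column of $\mathbf Z$. Covers are in the Frobenius norm, logarithms are natural, and $0\log0=0$. As in NIF, measurability is taken for granted.

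## 2. Background

**Problem Setting.** The columns of $\mathbf X=[\mathbf x_1,\dots,\mathbf x_N]$ are i.i.d. from $\mathcal P_{\mathcal X}$. An unknown map $f^\natural:\mathcal X\to\Delta$ gives their memberships $\mathbf M^\natural=f^\natural(\mathbf X)$. The annotator has an unknown $K\times K$ confusion matrix $\mathbf A$ with columns in $\Delta$. Put
$$\mathbf P^\natural=(\mathbf A\mathbf M^\natural)^\top\mathbf A\mathbf M^\natural .$$
Given $\mathbf X$, we observe $M$ independent triples $(i_m,j_m,y_m)$, where $(i_m,j_m)$ is uniform on $[N]^2$ and $y_m\sim\mathsf{Bernoulli}(P^\natural_{i_mj_m})$. The error of a map $g$ on unseen data is
$$\operatorname{err}(g)=\mathbb E_{\mathbf x\sim\mathcal P_{\mathcal X}}\|g(\mathbf x)-f^\natural(\mathbf x)\|^2 .$$

**The Criterion.** For $f$ in a class $\mathcal F$ of maps into $\Delta$ and for $\mathbf B\in[0,1]^{K\times K}$, write $\mathbf M=f(\mathbf X)$ and $\mathbf P=\mathbf M^\top\mathbf B\mathbf M$. `VolMaxDCC` minimizes
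$$\mathsf{Loss}_M(f,\mathbf B)=-\frac1M\sum_{m=1}^M\Big(y_m\log P_{i_mj_m}+(1-y_m)\log(1-P_{i_mj_m})\Big).$$
Among the minimizers, it selects one with the largest volume $\log\det(\mathbf M\mathbf M^\top)$.

**Challenges.** The generalization bound must involve the observed norm $\|\mathbf X\|_F$, with no moment assumption on $\mathcal P_{\mathcal X}$. The classical double-sample argument also brings in the norm of an unobserved second sample. We remove that norm by symmetry: if two independent samples both violate the bound, we examine the one with the larger norm.

## 3. VolMaxDCC Revisited: Identifiability and Generalization

### 3.1. The Loss at the Limit

NIF assume $\alpha<f(\mathbf x)^\top f(\mathbf x')<1-\alpha$ throughout $\mathcal F$, and work at the limit
$$\max\big(\log(1/\alpha),\ \log(M)\sqrt{R_{\mathtt{NET}}}/\alpha\big)/\sqrt M\to0,$$
where $R_{\mathtt{NET}}$ is the network complexity defined below. This forces $M\to\infty$, which is all we use. Define
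$$\mathsf{Loss}_\infty(f,\mathbf B)=-\frac1{N^2}\sum_{i,j}\Big(P^\natural_{ij}\log P_{ij}+(1-P^\natural_{ij})\log(1-P_{ij})\Big).$$

**Lemma 3.1.** *Fix $\mathbf X$ and suppose that $f^\natural\in\mathcal F$. A pair $(f,\mathbf B)$ minimizes $\mathsf{Loss}_\infty$ if and only if $\mathbf P=\mathbf P^\natural$. Almost surely, $\mathsf{Loss}_M\to\mathsf{Loss}_\infty$ pointwise, and $\mathbf P\to\mathbf P^\natural$ along every sequence of minimizers of $\mathsf{Loss}_M$.*

The proof is in Appendix A.

NIF's Appendix E first passes to the limit and then compares the solution's volume with that of $\mathbf M^\natural$. Accordingly, a *solution at the limit* is a minimizer $(f^\star,\mathbf B^\star)$ of $\mathsf{Loss}_\infty$ with the largest volume among all its minimizers. We write $\mathbf M^\star=f^\star(\mathbf X)$. Section 4 treats estimators computed at finite $M$.

### 3.2. Performance Analysis

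**Assumption 3.2 (Function Class).** $\mathcal F$ is a fixed class of maps $\mathcal X\to\Delta$ that contains $f^\natural$. For every finite data matrix $\mathbf Z$ and every $\varepsilon>0$, the set $\mathcal F(\mathbf Z)=\{f(\mathbf Z):f\in\mathcal F\}$ has an $\varepsilon$-cover by at most $\exp(R\|\mathbf Z\|_F^2/\varepsilon^2)$ matrices with columns in $\Delta$.

NIF's networks satisfy this covering condition with $R=R_{\mathtt{NET}}$, which they define through the following result. Consider the networks $\sigma_L(\mathbf W_L\cdots\sigma_1(\mathbf W_1\mathbf x))$ with all dimensions at most $D$, where $\sigma_i$ is $\rho_i$-Lipschitz and $\sigma_i(\mathbf 0)=\mathbf 0$. Suppose that $\|\mathbf W_i\|_2\le s_i$ and $\|(\mathbf W_i-\mathbf W_i^0)^\top\|_{2,1}\le b_i$ for fixed reference matrices $\mathbf W_i^0$. By Bartlett et al. (2017, Theorem 3.3), their outputs on $\mathbf Z$ have covers of the stated size with
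$$R_{\mathtt{NET}}=\log(2D^2)\Big(\prod_i s_i^2\rho_i^2\Big)\Big(\sum_i(b_i/s_i)^{2/3}\Big)^3 .$$
Any 1-Lipschitz output map into $\Delta$, such as softmax or Euclidean projection, preserves this bound.

**Assumption 3.3 (Sufficient Scattering and Rank).** The matrix $\mathbf M^\natural$ satisfies the *sufficiently scattered condition* (SSC):

- $\mathcal C=\{\mathbf v:\sqrt{K-1}\,\|\mathbf v\|\le\mathbf 1^\top\mathbf v\}$ is contained in $\operatorname{cone}(\mathbf M^\natural)$;
- every orthogonal $\mathbf Q$ with $\operatorname{cone}(\mathbf M^\natural)\subseteq\operatorname{cone}(\mathbf Q)$ is a permutation matrix.

In addition, $\operatorname{rank}(\mathbf A^\top\mathbf A\mathbf M^\natural)=K$.

NIF impose the SSC on a subset of the columns, which implies the form above. The first lemma handles the seen data.

**Lemma 3.4 (Volume).** *Under Assumption 3.3, let $\mathbf M$ have columns in $\Delta$. Suppose that $\mathbf M^\top\mathbf B\mathbf M=\mathbf P^\natural$ for some $\mathbf B$, and that $\det(\mathbf M\mathbf M^\top)\ge\det(\mathbf M^\natural\mathbf M^{\natural\top})$. Then $\boldsymbol\Pi\mathbf M=\mathbf M^\natural$ for a permutation matrix $\boldsymbol\Pi$.*

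The proof is in Appendix B. The next lemma passes to unseen data.

**Lemma 3.5 (Exact Fits Generalize).** *Let $\mathcal G$ satisfy Assumption 3.2, except that its covers may be larger by a factor $e^c$, where $c\ge0$. Let $\delta\in(0,1)$. With probability at least $1-\delta$, every $g\in\mathcal G$ with $g(\mathbf X)=f^\natural(\mathbf X)$ satisfies*
$$\operatorname{err}(g)\le\frac{33\sqrt{2R}\,\|\mathbf X\|_F+56\log(2/\delta)+24c}{N}.\tag{1}$$

The proof is in Appendix C.

The parameter $c$ allows the permutation in Lemma 3.4 to depend on $\mathbf X$. We set $c=0$ in either of the following cases:

- **(a)** The support of $f(\mathbf x)$ does not depend on $f\in\mathcal F$. This holds for every softmax class, and hence for NIF's class.
- **(b)** $\mathcal F$ is closed under permuting the outputs. An example is the network class above with a linear last layer, $\mathbf W_L^0=\mathbf 0$, and a projection output.

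For all other classes we set $c=\log K!$.

**Theorem 3.6 (Identifiability under Annotation Confusion).** *Under Assumptions 3.2 and 3.3, every solution at the limit has the following properties.*

*(i) $\boldsymbol\Pi^\star\mathbf M^\star=\mathbf M^\natural$ for a permutation matrix $\boldsymbol\Pi^\star$.*

*(ii) Outside a set of samples $\mathbf X$ of probability at most $\delta$, the map $g=\boldsymbol\Pi^\star f^\star$ satisfies (1). If $c=0$, or if $R\|\mathbf X\|_F^2\ge8K^2$, this implies*
$$\frac{\operatorname{err}(\boldsymbol\Pi^\star f^\star)}{K}\le\frac8{NK}+\frac{12\sqrt{2R}\,\|\mathbf X\|_F\log N}{NK\log2}+8\sqrt{\frac{2\log(4/\delta)}{NK^2}} .\tag{2}$$

The proof is in Appendix D. For NIF's class, (i) and (2) are exactly the conclusions of their Theorem 4.1.

*Remark 3.7 (Output Layer).* The SSC forces $\mathbf M^\natural$ to have zero entries (see Appendix D), whereas softmax outputs are positive. Read literally, NIF's hypotheses are therefore incompatible. Our proof does not exploit this. Theorem 3.6 also covers output maps such as projection onto $\Delta$, for which the hypotheses can be met.

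*Remark 3.8 (NIF's Other Theorems).* The same proof gives their noiseless Theorem 3.7. There $\mathbf A=\mathbf B=\mathbf I$, the SSC supplies the rank condition, and $\mathbf M^\top\mathbf M=\mathbf P^\natural$ gives all minimizers the same volume.

Their anchor-sample Theorems 3.4 and 3.5 hold as stated for a simpler reason. Anchors of different clusters have orthogonal memberships, so their approximation error $\nu$ satisfies $\alpha<2\nu$. Their quantity $\epsilon(M,\delta)^2\ge16\nu/\alpha$ then exceeds 8, and both bounds exceed the trivial bound $2/K$.

## 4. Growing Annotation Sets: The Regularized Criterion

In practice, NIF add the volume to the loss as a penalty. Lemma 3.4 also shows that this estimator converges to the true memberships. The result is not needed for Theorem 3.6.

**Proposition 4.1.** *Fix $\mathbf X$ satisfying Assumption 3.3, and let $\lambda_M\to0$ with $M\lambda_M\to\infty$. Suppose that $(f_M,\mathbf B_M)$ minimizes $\mathsf{Loss}_M-\lambda_M\log\det(\mathbf M\mathbf M^\top)$, over a function class that contains $f^\natural$ and may depend on $M$. Then $\min_{\boldsymbol\Pi}\|\boldsymbol\Pi f_M(\mathbf X)-\mathbf M^\natural\|_F\to0$ in probability.*

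The proof is in Appendix E.

## 5. Related Work

The model, the criterion, the theorem and its division into three steps are due to NIF. The SSC comes from nonnegative matrix factorization (Huang et al., 2014), and was linked to volume criteria by Fu et al. (2015) and Lin et al. (2015). For maximum-volume formulations, see Tatli & Erdogan (2021) and Vu Thanh & Gillis (2026). Lemma 3.4 is not new. Its proof is the Hadamard argument of Fu et al. (2015; 2018), with a test vector in place of the dual cone of $\mathcal C$. Lemma 3.1 is the standard consistency argument for a multinomial likelihood.

Double samples and random splitting go back to Vapnik & Chervonenkis (1971), and Haussler (1992) combined them with covers and relative deviations. Shawe-Taylor & Williamson (1999) bounded classification error by covering numbers on the observed sample alone. Srebro et al. (2010) obtained faster rates for exact fits under smooth losses, using worst-case Rademacher complexity. Lemma 3.5 follows the classical double-sample scheme. We add a closing comparison of two samples, which we have not seen used to remove the unobserved norm.

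## 6. Conclusion

We gave an elementary proof of the `VolMaxDCC` guarantee. Counting annotations recovers the pairwise probabilities, Hadamard's inequality recovers the memberships, and a single cover controls the error on unseen data.

**Limitations.** Like NIF's theorem, ours concerns global optima at the limit of many annotations, and it gives no rate in $M$. A nonvacuous guarantee for plain softmax outputs would require an approximate SSC or approximate realizability, which we do not study.

## A. Proof of Lemma 3.1

Define a distribution on $[N]^2\times\{0,1\}$ by $w_{\mathbf P}(i,j,1)=P_{ij}/N^2$ and $w_{\mathbf P}(i,j,0)=(1-P_{ij})/N^2$. Let $w^\natural=w_{\mathbf P^\natural}$, and let $\widehat w_M$ be the empirical distribution of the annotations. Almost surely, $\widehat w_M$ vanishes wherever $w^\natural$ does, and $\widehat w_M\to w^\natural$. Hence $\mathsf{Loss}_M\to\mathsf{Loss}_\infty$.

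Up to terms that do not involve $(f,\mathbf B)$, the two losses are $\mathrm{KL}(\widehat w_M\|w_{\mathbf P})$ and $\mathrm{KL}(w^\natural\|w_{\mathbf P})$. The latter is nonnegative and vanishes exactly when $\mathbf P=\mathbf P^\natural$, which the feasible pair $(f^\natural,\mathbf A^\top\mathbf A)$ achieves.

Finally, minimizers of $\mathsf{Loss}_M$ satisfy $\mathrm{KL}(\widehat w_M\|w_{\mathbf P})\le\mathrm{KL}(\widehat w_M\|w^\natural)\to0$. Pinsker's inequality, $\|w-w'\|_1^2\le2\,\mathrm{KL}(w\|w')$, then gives $\mathbf P\to\mathbf P^\natural$. ∎

## B. Proof of Lemma 3.4

For a unit vector $\mathbf u$, put $s=\mathbf 1^\top\mathbf u$. Then $\mathbf 1^\top(\mathbf 1-\mathbf u)=K-s\ge0$ and $(K-s)^2-(K-1)\|\mathbf 1-\mathbf u\|^2=(s-1)^2\ge0$. Thus
$$\mathbf 1-\mathbf u\in\mathcal C\subseteq\operatorname{cone}(\mathbf M^\natural)\qquad\text{whenever }\|\mathbf u\|=1.\tag{3}$$

By the rank condition, $\mathbf A\mathbf M^\natural$ has rank $K$, and so does its Gram matrix $\mathbf P^\natural$. The row space of $\mathbf P^\natural$ lies in those of $\mathbf M$ and $\mathbf M^\natural$, so all three coincide. Hence $\mathbf M=\mathbf Q\mathbf M^\natural$ for an invertible $\mathbf Q$. Comparing column sums gives $\mathbf 1^\top\mathbf Q\mathbf M^\natural=\mathbf 1^\top\mathbf M^\natural$, so $\mathbf 1^\top\mathbf Q=\mathbf 1^\top$.

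Each row $\mathbf q_k^\top$ of $\mathbf Q$ is nonnegative on $\operatorname{cone}(\mathbf M^\natural)$, because $\mathbf M\ge\mathbf 0$. Testing it on $\mathbf 1-\mathbf q_k/\|\mathbf q_k\|$ gives $\|\mathbf q_k\|\le\mathbf q_k^\top\mathbf 1$. The volume hypothesis, Hadamard's inequality and the AM–GM inequality now yield
$$1\le|\det\mathbf Q|\le\prod_k\|\mathbf q_k\|\le\Big(\frac1K\sum_k\|\mathbf q_k\|\Big)^K\le\Big(\frac{\mathbf 1^\top\mathbf Q\mathbf 1}K\Big)^K=1 .$$
Equality throughout makes the rows orthonormal. So $\mathbf M^\natural=\mathbf Q^\top\mathbf M$, and $\operatorname{cone}(\mathbf M^\natural)\subseteq\operatorname{cone}(\mathbf Q^\top)$. By the SSC, $\boldsymbol\Pi=\mathbf Q^\top$ is a permutation matrix. ∎

## C. Proof of Lemma 3.5

If $S$ is a sum of independent $[0,2]$-valued variables, then
$$\Pr(\mathbb ES>2S+4s)\le e^{-s}.\tag{4}$$
Indeed, $e^{-u/2}\le1-u/4$ on $[0,2]$ gives $\mathbb Ee^{-S/2}\le e^{-\mathbb ES/4}$, and Markov's inequality gives (4).

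Put $t=2\log(2/\delta)$. Call $\mathbf X$ *bad* if some $g\in\mathcal G$ satisfies $g(\mathbf X)=f^\natural(\mathbf X)$ and
$$N\operatorname{err}(g)>33\sqrt{2R}\,\|\mathbf X\|_F+28t+24c .$$
Fix one such $g$ for each bad $\mathbf X$. We must show that $\Pr(\mathbf X\text{ bad})\le\delta$.

**Split a double sample.** Let $\mathbf Z$ consist of $2N$ i.i.d. points from $\mathcal P_{\mathcal X}$, arranged in $N$ pairs. Independent fair coins send one point of each pair to $\mathbf X$ and the other to $\mathbf X'$. Then $\mathbf X$ and $\mathbf X'$ are independent samples of size $N$.

Set $\varepsilon^2=\sqrt R\,\|\mathbf Z\|_F$. Before tossing the coins, choose an $\varepsilon$-cover $\mathcal H$ of $\mathcal G(\mathbf Z)$, with columns in $\Delta$, such that $\log|\mathcal H|\le c+\varepsilon^2$. (If $\varepsilon=0$, the covering hypothesis gives $|\mathcal G(\mathbf Z)|\le e^c$, and we take $\mathcal H=\mathcal G(\mathbf Z)$.) For $\mathbf H\in\mathcal H$, write
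$$\|\mathbf H-f^\natural(\mathbf Z)\|_F^2=a_{\mathbf H}+b_{\mathbf H},$$
where $a_{\mathbf H}$ comes from the columns sent to $\mathbf X$, and $b_{\mathbf H}$ from those sent to $\mathbf X'$.

**Apply the tail bound twice.** Given $\mathbf Z$, the variable $a_{\mathbf H}$ is a sum of independent $[0,2]$-valued terms. Its mean is half the fixed total $a_{\mathbf H}+b_{\mathbf H}$. Take $s=t+c+\varepsilon^2$ in (4). By a union bound, except with probability $e^{-t}$,
$$b_{\mathbf H}\le3a_{\mathbf H}+8s\qquad\text{for all }\mathbf H\in\mathcal H.\tag{5}$$

Given a bad $\mathbf X$ instead, apply (4) to $S=\|g(\mathbf X')-f^\natural(\mathbf X')\|_F^2$. Except with probability $e^{-t}$,
$$N\operatorname{err}(g)\le2S+4t.\tag{6}$$

Suppose that $\mathbf X$ is bad and that (5) and (6) hold. Choose $\mathbf H\in\mathcal H$ with $\|\mathbf H-g(\mathbf Z)\|_F^2\le\varepsilon^2$. Since $g=f^\natural$ on $\mathbf X$, the columns in $\mathbf X$ contribute exactly $a_{\mathbf H}$ to this squared distance. So $a_{\mathbf H}\le\varepsilon^2$, and the columns in $\mathbf X'$ contribute at most $\varepsilon^2-a_{\mathbf H}$. The triangle inequality, $(u+v)^2\le\frac32u^2+3v^2$ and (5) give
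$$S\le\tfrac32b_{\mathbf H}+3(\varepsilon^2-a_{\mathbf H})\le\tfrac92\varepsilon^2+12s .$$
By (6),
$$N\operatorname{err}(g)\le33\varepsilon^2+28t+24c.\tag{7}$$

**Compare the two samples.** If $\|\mathbf X'\|_F\le\|\mathbf X\|_F$, then $\varepsilon^2\le\sqrt{2R}\,\|\mathbf X\|_F$, and (7) contradicts the choice of $g$. Therefore
$$\Pr\big(\mathbf X\text{ bad},\ \|\mathbf X'\|_F\le\|\mathbf X\|_F\big)\le2e^{-t}=\delta^2/2 .$$
The same bound holds with the samples exchanged. When both samples are bad, one of these two events occurs. By independence,
$$\Pr(\mathbf X\text{ bad})^2=\Pr(\mathbf X\text{ and }\mathbf X'\text{ both bad})\le\delta^2 .\qquad∎$$

## D. Proof of Theorem 3.6

**Part (i).** By Lemma 3.1, $\mathbf M^{\star\top}\mathbf B^\star\mathbf M^\star=\mathbf P^\natural$, and $(f^\natural,\mathbf A^\top\mathbf A)$ is also a minimizer. So the volume of $\mathbf M^\star$ is at least that of $\mathbf M^\natural$, and Lemma 3.4 applies.

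**Part (ii).** By (i), $\boldsymbol\Pi^\star f^\star$ agrees with $f^\natural$ on $\mathbf X$. Lemma 3.5 for $\mathcal G=\bigcup_{\boldsymbol\Pi}\boldsymbol\Pi\mathcal F$ gives (1) with $c=\log K!$. In case (b), $\mathcal G=\mathcal F$, so we may take $c=0$.

For case (a), take $\mathbf u$ in (3) to be the $k$th coordinate vector. It follows that, for each $l\ne k$, some column of $\mathbf M^\natural$ is zero in row $k$ and positive in row $l$. The rows of $\mathbf M^\natural$ thus have distinct supports. Since $\mathbf M^\star$ has the same zero pattern, $\boldsymbol\Pi^\star=\mathbf I$. We can again use $\mathcal G=\mathcal F$ and $c=0$.

**Comparison of constants.** Put $\ell=\log(4/\delta)$ and $r=\sqrt{2R}\,\|\mathbf X\|_F$. Multiplied by $NK$, inequality (2) reads
$$N\operatorname{err}(\boldsymbol\Pi^\star f^\star)\le8+12r\log_2N+8\sqrt{2N\ell}.$$
If $N\le32\ell$, the last term is at least $2N$, and the claim follows from $\operatorname{err}\le2$.

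Otherwise $\log_2N>5$, so $33r\le7r\log_2N$. Also, $56\log(2/\delta)\le64\ell\le8\sqrt{2N\ell}$. By (1), it remains to check that $24c\le5r\log_2N$. This is clear if $c=0$. If $R\|\mathbf X\|_F^2\ge8K^2$, then $r\ge4K$. The rank condition gives $K\le N$, so $24c\le24K\log N\le20K\log_2N\le5r\log_2N$. ∎

## E. Proof of Proposition 4.1

Use the notation of Appendix A, and put $d_M=\mathrm{KL}(\widehat w_M\|w^\natural)$. From $\log u\le u-1$ we get $d_M\le\sum(\widehat w_M-w^\natural)^2/w^\natural$, summed over the support of $w^\natural$. Hence $\mathbb Ed_M\le2N^2/M$. Every subsequence therefore has a further subsequence along which $d_M/\lambda_M\to0$ almost surely. It suffices to prove almost sure convergence along the latter.

Let $v_M$ and $v^\natural$ be the volumes of $f_M(\mathbf X)$ and $\mathbf M^\natural$, and let $\mathbf P_M$ be the fitted matrix. Then $v^\natural$ is finite and $v_M\le K\log N$. Optimality gives
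$$\mathrm{KL}(\widehat w_M\|w_{\mathbf P_M})+\lambda_M(v^\natural-v_M)\le d_M .$$
Thus $\liminf v_M\ge v^\natural$ and the divergence tends to zero. By Pinsker's inequality, $\mathbf P_M\to\mathbf P^\natural$.

The pairs $(f_M(\mathbf X),\mathbf B_M)$ lie in a compact set, and every limit point meets the hypotheses of Lemma 3.4. So every limit point of $f_M(\mathbf X)$ is a row permutation of $\mathbf M^\natural$. ∎
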